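# Causal explanation with fallible background knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

Meek's rules find every edge orientation that follows from a set of independence facts and true background knowledge. This paper asks what still follows when (i) up to $k$ background statements may be false, or (ii) each may be false with a given probability. For knowledge consistent with the independence facts, both questions have exact answers. A claim that one variable causes another survives any $k$ errors if and only if it follows from $k+1$ disjoint parts of the knowledge. Its worst-case probability of being false is the summed error probability of its cheapest derivation, capped at one. These quantities are a minimum cut and a shortest path in the same network. As a consequence, the number of errors that a causal effect or an adjustment set can withstand is computable in polynomial time.

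## 1 INTRODUCTION

Independence facts determine a causal directed acyclic graph (DAG) only up to Markov equivalence. Meek (1995) showed that when some edges are also known to be required or forbidden, four local rules, R1–R4, find all the orientations shared by the remaining DAGs. Later work reads ancestral relations (Zuo et al. 2022), adjustment sets (Perković et al. 2017) and causal effects (Perković 2020) from the resulting graph.

These results take the knowledge to be true. But the statements that help are those about edges the data leave unoriented, so a false one may well go undetected, and the rules then propagate it. Hyttinen et al. (2014) and Magliacane et al. (2016) handle fallible inputs with general constraint solvers. The closest work is that of Ahn et al. (2026). They define the *breakdown radius* of an adjustment set, the least number of orientations that must be contradicted before the set fails, and compute it by a breadth-first search followed by calls to a SAT solver.

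Here I ask whether the completeness of Meek's rules itself survives errors. A conclusion derived $k+1$ times from disjoint sets of statements is plainly safe against $k$ errors. Is that the only way to be safe? Similarly, adding the error probabilities of the statements in one derivation bounds the probability that its conclusion is false. Can any other reasoning give a better bound?

For systems of rules in general, one can do better than these simple arguments (Section 4.2 gives an example for the first). For Meek's rules I show that both arguments are complete, for ancestral relations as well as edges. The case $k=0$ for edges is Meek's completeness theorem, and the case of a complete graph is Menger's theorem for DAGs.

### 1.1 DEFINITIONS

Fix the *pattern* $\Pi$ of some DAG on $\mathbf V$, that is, its adjacencies and unshielded colliders. An *explanation* is a DAG with pattern $\Pi$. The *completed pattern* $\Pi_0$ directs exactly those edges on which all explanations agree. Let $G$ be the graph on $\mathbf V$ formed by the undirected edges of $\Pi_0$.

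Unless stated otherwise, adjacency refers to $G$, and $N[u]$ consists of $u$ and its neighbors. A path is *chordless* if only consecutive vertices on it are adjacent. An orientation of $G$ is *moral* if it is acyclic and the parents of each vertex form a clique.

**Theorem 1 (Meek 1995; Andersson et al. 1997)** *(i) $\Pi_0$ has no partially directed cycle, and if it contains $a\to b$ and $b-c$ then it contains $a\to c$. (ii) $G$ is chordal. (iii) The explanations are exactly the graphs obtained from $\Pi_0$ by orienting $G$ morally.*

In a moral orientation, a chordless path whose first edge points forward is directed throughout. This is Meek's rule R1.

A *statement* asserts $u\to v$ for an edge $u-v$ of $G$. *Background knowledge* $\mathcal K$ is a list of statements, in which repetitions count separately.[^1] It is *consistent* if some explanation satisfies all of it. The *errors* of an explanation are the statements that are false in it.

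For sets of vertices $\mathbf A$ and $\mathbf B$, the *claim* $\mathbf A\rightsquigarrow\mathbf B$ says that some member of $\mathbf A$ is an ancestor of some member of $\mathbf B$. Every vertex is its own ancestor. For adjacent $a$ and $b$, the claim $a\rightsquigarrow b$ is just $a\to b$.

A sublist of $\mathcal K$ *entails* a claim if the claim holds in every explanation satisfying the sublist. The *margin* of a claim is the least number of errors of an explanation in which the claim fails, or $\infty$ if it never fails. Thus a claim survives any $k$ errors exactly when its margin exceeds $k$.

[^1]: This covers Meek's required and forbidden edges. Forbidding one orientation of an edge of $G$ requires the other. Requiring or forbidding an edge on any other pair has the same truth value in every explanation, so such an item can be set aside; a false one uses up one of the errors allowed.

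### 1.2 PROBLEMS

Meek poses four problems, (A)–(D). The following three extend his list.

(E) Given consistent $\mathcal K$, which claims hold in every explanation with at most $k$ errors?

(F) Given consistent $\mathcal K$ and a number $\varepsilon_e\in[0,1]$ for each statement $e$, call a distribution over explanations *admissible* if each $e$ is false with probability at most $\varepsilon_e$. How large can the probability that a claim fails be under an admissible distribution?

(G) Given arbitrary $\mathcal K$, is there an explanation with at most $k$ errors, and which claims hold in all such explanations?

Problem (F) makes no assumption about the dependence between errors. In all three problems the pattern is taken to be correct.

### 1.3 OVERVIEW OF SOLUTIONS

The obstacle is that one statement can orient many edges, and these can enter a derivation at many places. Cutting paths in the maximally oriented graph therefore counts the wrong thing.

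Once the target $\mathbf B$ is fixed, however, the whole contribution of a statement can be represented by a *single arc*, which does not depend on the other statements. Section 2 builds a network from these arcs. Problem (E) becomes a minimum cut problem and problem (F) a shortest path problem. Problem (G) is NP-hard, and Section 3 solves it in time exponential only in $k$. Section 4 treats causal effects and other kinds of knowledge.

## 2 CAUSAL RELATIONSHIPS THAT SURVIVE ERRORS

### 2.1 The network

Fix $\mathbf B$. Let $\mathbf Z$ consist of $\mathbf B$ and all vertices with a directed path to $\mathbf B$ in $\Pi_0$. An ordered pair $(u,v)$ is *critical* if $G$ has a chordless path $u,v,\dots,z$ with $z\in\mathbf Z$, where $v=z$ is allowed.[^2] Equivalently, $v$ is adjacent to $u$ and has a path to $\mathbf Z$ whose other vertices all lie outside $N[u]$. So one graph search for each $u$ finds all critical pairs.

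The network $\mathcal N$ has nodes $\mathbf V\cup\{t\}$. Its arcs are written as ordered pairs.

- S1 For each $z\in\mathbf Z$ add a *free* arc $(z,t)$.
- S2 For each critical pair $(u,v)$ add the reversed pair $(v,u)$ as a *free* arc.
- S3 For each statement $u\to v$ add one *statement* arc. It is $(u,t)$ if $(u,v)$ is critical, and $(u,v)$ otherwise.

For a sublist $\mathcal K'$, let $H(\mathcal K')$ be the set of vertices that reach $t$ using free arcs and the arcs of $\mathcal K'$.

[^2]: This is a version of the critical set of Fang and He (2020), who use it to translate non-ancestral knowledge into edges.

### 2.2 Problem (E)

- S1 Give each statement arc capacity 1 and each free arc capacity $\infty$.
- S2 Accept $\mathbf A\rightsquigarrow\mathbf B$ if the maximum flow from $\mathbf A$ to $t$ exceeds $k$.

For example, let $\Pi$ be the undirected graph on $a,b,c,p$ in which only $p$ and $b$ are nonadjacent. Let the statements be $a\to c$, $c\to b$ and $p\to c$. For the target $b$ their arcs are $(a,c)$, $(c,t)$ and $(p,t)$, and the arc $(a,p)$ is free.

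The path $a,c,t$ corresponds to deriving $a\to b$ from the first two statements by R2. The path $a,p,t$ corresponds to deriving it from the third by R1 and R4. The unstated edge $a\to b$ has margin 2, while the stated edge $a\to c$ has margin 1.

### 2.3 Problem (F)

- S1 Give the arc of each statement $e$ length $\varepsilon_e$, and each free arc length 0.
- S2 Find the distance $\delta(\mathbf A)$ from $\mathbf A$ to $t$, and return $\min(1,\delta(\mathbf A))$.

For edges there is also a numerical form of the orientation rules. Label each orientation $a\to b$ of an edge of $G$ with a number $d(a\to b)$. Initially this is the least $\varepsilon_e$ of a statement asserting $a\to b$, or 1 if there is none. Then lower labels, each time just enough to repair one violated inequality, until the following hold.

- P1 If $a,b,c$ and $a,b',c$ are chordless paths, then $d(b'\to c)\le d(a\to b)$.
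- P2 If $a,b,c$ is a triangle, then $d(a\to c)\le d(a\to b)+d(b\to c)$.

The process stops, because only finitely many numbers below 1 are sums of the $\varepsilon_e$. Rule P1 is R1 when $b=b'$. Otherwise it is R4, in the form with one directed premise used by Safaeian et al. (2022). Rule P2 is R2, and it is the only place where error accumulates.

### 2.4 Correctness

In the following theorems $\mathcal K$ is consistent.

**Theorem 2 (One arc per statement)** *Let $\mathcal K'$ be a sublist of $\mathcal K$. In every explanation satisfying $\mathcal K'$ the ancestors of $\mathbf B$ include $H(\mathcal K')$, and in some such explanation they are exactly $H(\mathcal K')$. Hence $\mathcal K'$ entails $\mathbf A\rightsquigarrow\mathbf B$ if and only if $\mathbf A$ meets $H(\mathcal K')$.*

**Theorem 3 (Completeness with $k$ errors)** *The margin of $\mathbf A\rightsquigarrow\mathbf B$ equals the maximum flow from $\mathbf A$ to $t$. The claim holds in every explanation with at most $k$ errors if and only if $\mathcal K$ has $k+1$ pairwise disjoint sublists, each of which entails it.*

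**Theorem 4 (Completeness with error probabilities)** *The maximum probability that $\mathbf A\rightsquigarrow\mathbf B$ fails under an admissible distribution is $\min(1,\delta(\mathbf A))$. Moreover,*
$$\delta(\mathbf A)=\min\Big\{\sum_{e\in\mathcal K'}\varepsilon_e:\ \mathcal K'\subseteq\mathcal K\text{ entails }\mathbf A\rightsquigarrow\mathbf B\Big\},$$
*where $\min\emptyset=\infty$. For fixed $\mathbf B$, one admissible distribution attains the maximum for all $\mathbf A$ at once.*

**Theorem 5 (Completeness of the numerical rules)** *After closure under P1 and P2, $d(a\to b)$ is exactly the maximum probability that $a\to b$ is false under an admissible distribution.*

The appendix contains the proofs.

## 3 EXISTENCE OF EXPLANATIONS WITH FEW ERRORS

Now let $\mathcal K$ be arbitrary. If $\Pi$ is a complete graph, the explanations are the linear orders of $\mathbf V$. The first half of (G) is then the feedback arc set problem, which is NP-complete (Karp 1972). Chen et al. (2008) decide in time $4^kk!$ times a polynomial whether a directed graph has a feedback arc set of size at most $k$. General patterns reduce to this case.

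### 3.1 Problem (G)

The method adapts the recursion over cliques that Wienöbst et al. (2021) use to count explanations. Let $Q$ be a component of $G$, or of $G$ with one maximal clique deleted. Let $S$ be the set of vertices outside $Q$ with a neighbor in $Q$; it is a clique.

Consider the moral orientations of $G[Q\cup S]$ in which all edges between $S$ and $Q$ point into $Q$. Let $g(Q)$ be the least number of errors of such an orientation, counting only statements with an endpoint in $Q$.

- S1 In order of increasing $|Q|$, and replacing all values above $k$ by $k+1$, compute
$$g(Q)=\min_L\Big[\mathrm{back}(L,S)+\mathrm{fas}(L\setminus S)+\sum_{Q'}g(Q')\Big].\tag{1}$$
Here $L$ ranges over the maximal cliques of $G$ with $S\subsetneq L\subseteq Q\cup S$, and $Q'$ over the components of $G[Q\setminus L]$. The term $\mathrm{back}(L,S)$ counts the statements pointing from $L\setminus S$ to $S$. The term $\mathrm{fas}(L\setminus S)$ is the least number of statements within $L\setminus S$ that a linear order violates.
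- S2 Report that an explanation with at most $k$ errors exists if the sum of $g$ over the components of $G$ is at most $k$.
- S3 To test $\mathbf A\rightsquigarrow\mathbf B$, accept at once if $\mathbf A$ meets $\mathbf Z$. Otherwise add $k+1$ copies of $v\to u$ to $\mathcal K$ for each critical pair $(u,v)$ with $u\in\mathbf A$. Accept if S1 and S2 now report no explanation.

### 3.2 Correctness

**Theorem 6 (Inconsistent knowledge)** *Problem (G) can be solved in time $4^kk!$ times a polynomial in $|\mathbf V|+|\mathcal K|$.*

The proof is in the appendix. When $k$ is too large for this method, Theorem 3 applied to any consistent sublist still gives a lower bound on every margin.

## 4 RELATED TOPICS

### 4.1 Causal effects and adjustment sets

Let $\mathbf X$ and $\mathbf Y$ be disjoint. The *effect* of $\mathbf X$ on $\mathbf Y$ in an explanation is the map taking each observational density $f$ to $f(\mathbf y\mid do(\mathbf x))$, as given by the truncated factorization. All explanations admit the same observational densities. A set $\mathbf W$ is a *valid adjustment set* in an explanation if the effect there is $f\mapsto\int f(\mathbf y\mid\mathbf x,\mathbf w)f(\mathbf w)\,d\mathbf w$.

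For a maximally oriented graph $M$, let $[M]$ be the set of explanations containing its directed edges. The effect is *identified* in $M$ if it is constant on $[M]$, and $\mathbf W$ is *valid* in $M$ if it is valid throughout $[M]$. Both properties have graphical criteria that can be checked in polynomial time (Perković 2020; Perković et al. 2017).

**Theorem 7 (Guo and Perković 2021, Theorem 3)** *There are maximally oriented graphs $G_1,\dots,G_r$ such that the sets $[G_i]$ partition the explanations, and two explanations have the same effect of $\mathbf X$ on $\mathbf Y$ if and only if they lie in the same $[G_i]$.*

Suppose some explanation has at most $k$ errors. Let $M_k$ direct exactly the edges on which all such explanations agree. It is maximally oriented, since each of its undirected edges takes both orientations in $[M_k]$. In general $[M_k]$ also contains explanations with more than $k$ errors, but this loses nothing for identification.

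**Theorem 8 (Effects that survive errors)** *All explanations with at most $k$ errors have the same effect if and only if the effect is identified in $M_k$. A set $\mathbf W$ is valid in all of them if and only if it is valid in $M_k$. For consistent $\mathcal K$, the least $k$ at which either property fails is computable in polynomial time.*

By Corollary 1(c) of Ahn et al. (2026), their breakdown radius is this least $k$ for validity, with $\mathcal K$ taken to be all the orientations that the knowledge and the rules add to $\Pi_0$. The radius can therefore be computed in polynomial time. Theorem 8 also applies when one counts only the statements actually made, and to joint effects that no adjustment set identifies.

### 4.2 Other kinds of background knowledge

Fang et al. (2022) consider two further kinds of statement, "$v$ is not an ancestor of $w$" and "$v$ is an ancestor of $w$". Let each count as one statement. The theory extends to the first kind but not to the second.

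**Theorem 9 (Ancestral knowledge)** *(i) With one extra node for each non-ancestral statement, Theorems 2–4 hold for consistent lists of edge and non-ancestral statements. (ii) For consistent lists of edge and ancestral statements, computing the margin of an edge is NP-hard, and the margin can exceed the largest number of disjoint sublists that entail the edge.*

## 5 APPENDIX — PROOFS

By Theorem 1, explanations may be identified with moral orientations of $G$.

**Lemma 1** *In any explanation, a vertex is an ancestor of $\mathbf B$ if and only if it has a directed path to $\mathbf Z$ along edges of $G$.*

**Proof** — Sufficiency is clear. For necessity take a shortest directed path to $\mathbf B$. If an edge $a\to b$ directed in $\Pi_0$ were followed on it by an edge $b-c$ of $G$, Theorem 1(i) would give the shortcut $a\to c$. So the path consists of edges of $G$ followed by directed edges of $\Pi_0$, and the first part ends in $\mathbf Z$. □

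In Lemmas 2–5, $D$ is any explanation satisfying $\mathcal K'$, and $\prec$ is a topological order of $D$. Write $U$ for the set of ancestors of $\mathbf B$ in $D$, and $H=H(\mathcal K')$.

**Lemma 2** *$H\subseteq U$.*

**Proof** — First note that if $(u,v)$ is critical and $u\to v$ is in $D$, then R1 directs the chordless path to $\mathbf Z$, so $u,v\in U$.

It suffices to show that a free arc or an arc of $\mathcal K'$ with its head in $U\cup\{t\}$ has its tail in $U$. For $(z,t)$ with $z\in\mathbf Z$ this is clear. For a statement arc $(u,t)$ it is the observation above. For a statement arc $(u,v)$ it holds because $u\to v$ is in $D$. Finally, take a free arc $(v,u)$ with $(u,v)$ critical and $u\in U$. If $v\to u$ is in $D$ then $v\in U$, and if $u\to v$ is in $D$ the observation applies. □

**Lemma 3** *Let $u,v,\dots,w$ be a chordless path with at least three vertices. If $u\prec w$ and $w\in U$, then $(u,v)$ is critical.*

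**Proof** — By Lemma 1 there is a directed path $w=w_0\to\dots\to w_r\in\mathbf Z$ along edges of $G$. Every $w_i$ comes after $u$, and $w_0$ is not adjacent to $u$. If $w_i$ were the first of them adjacent to $u$, then $u$ and $w_{i-1}$ would be nonadjacent parents of $w_i$. So no $w_i$ lies in $N[u]$. Joining the two paths gives a walk from $v$ to $\mathbf Z$ whose other vertices all lie outside $N[u]$. □

**Lemma 4** *A chordless path with both ends in $H$ lies in $H$.*

**Proof** — Otherwise there is a chordless path $u,v,\dots,w$ with $u,w\in H$ whose interior is nonempty and disjoint from $H$. Name the ends so that $u\prec w$. By Lemmas 2 and 3, $(u,v)$ is critical. The free arc $(v,u)$ then puts $v$ in $H$, a contradiction. □

A vertex is *simplicial* if its neighbors form a clique. A chordal graph is either complete or has two nonadjacent simplicial vertices (Dirac 1961). Lemma 4 says that $H$ is convex in the sense of Farber and Jamison (1986). The next lemma shows that the elimination procedure of Dor and Tarsi (1992) can remove every vertex outside $H$ first.

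**Lemma 5** *If $H\subsetneq X\subseteq\mathbf V$, then some $u\in X\setminus H$ is simplicial in $G[X]$ and has no statement $u\to v$ in $\mathcal K'$ with $v\in X$.*

**Proof** — *Case 1* — $X\not\subseteq U$. Let $u$ be the last vertex of $X\setminus U$ under $\prec$. By Lemma 2, $u\notin H$. The children of $u$ in $D$ are later than $u$ and lie outside $U$, so none is in $X$. Its neighbors in $X$ are therefore parents, and form a clique. Since $D$ satisfies $\mathcal K'$, the vertex $u$ is as required.

*Case 2* — $X\subseteq U$. Let $Q$ be a component of $G[X\setminus H]$, and let $S$ be the set of vertices of $H$ with a neighbor in $Q$. Two nonadjacent members of $S$ would be joined by a chordless path through $Q$, so $S$ is a clique by Lemma 4. By Dirac's theorem, $G[Q\cup S]$ has a simplicial vertex in $Q$. It is also simplicial in $G[X]$, since all its neighbors in $X$ lie in $Q\cup S$.

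Among the vertices of $X\setminus H$ that are simplicial in $G[X]$, let $u$ be the last under $\prec$. Suppose $u\to v$ is in $\mathcal K'$ with $v\in X$. Because $u\notin H$, the pair $(u,v)$ is not critical and $v\notin H$. Because $u\prec v$, the vertex $v$ is not simplicial in $G[X]$.

The set $N[u]\cap X$ is a clique, so $v$ has a neighbor $w\in X$ outside $N[u]$. By R1, $D$ contains $u\to v\to w$. Thus $u\prec w$ and $w\in U$, and Lemma 3 makes $(u,v)$ critical. This is a contradiction. □

**Proof of Theorem 2** — Lemma 2 gives the inclusion. For the second assertion, choose $D$ satisfying $\mathcal K'$, which is possible by consistency. Starting from $X=\mathbf V$, repeatedly remove a vertex given by Lemma 5 until $X=H$. List the vertices of $H$ in the order $\prec$, followed by the removed vertices in reverse order of removal. Orient $G$ along this list.

The parents of a removed vertex are its neighbors in $X$ at the time of its removal. The parents of a vertex of $H$ are among its parents in $D$. Both sets are cliques, so the orientation is moral.

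Take a statement $u\to v$ of $\mathcal K'$. If $u\notin H$, then $v$ was removed before $u$. If $u\in H$, then either $v\notin H$, or $v\in H$ and $u\prec v$. In each case $u$ is listed before $v$, so the statement holds.

Finally, $H$ is an initial segment of the list and contains $\mathbf Z$. By Lemma 1 it contains all ancestors of $\mathbf B$. □

**Proof of Theorem 3** — Call a sublist $F$ a *cut* if deleting its arcs leaves no path from $\mathbf A$ to $t$. By Theorem 2, the errors of an explanation in which the claim fails form a cut. Conversely, for a cut $F$, Theorem 2 applied to $\mathcal K\setminus F$ gives an explanation in which the claim fails and whose errors all lie in $F$. So the margin is the least size of a cut. By the max-flow min-cut theorem this is the maximum flow.

If the flow exceeds $k$, there is an integral flow of value $k+1$. It yields $k+1$ paths from $\mathbf A$ to $t$, no two of which share a statement arc. By Theorem 2 the statements on each path entail the claim. (If the flow is infinite, the sublists may all be empty.) Conversely, $k$ errors leave at least one of $k+1$ disjoint sublists entirely true. □

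The next proof combines Theorem 2 with the classical packing of cuts by distance levels. For bounds of this type in network reliability, see Zemel (1982).

**Proof of Theorem 4** — By Theorem 2, a sublist entails the claim exactly when it contains the statements of some path from $\mathbf A$ to $t$. This gives the formula for $\delta(\mathbf A)$, and the union bound gives the upper bound on the probability.

For the lower bound, let $\delta(x)$ be the distance from node $x$ to $t$, and draw $\theta$ uniformly from $[0,1)$. Let $F_\theta$ consist of the statements whose arcs $(x,y)$ satisfy $\delta(y)\le\theta<\delta(x)$. The arc of $e$ satisfies $\delta(x)\le\delta(y)+\varepsilon_e$, so $e\in F_\theta$ with probability at most $\varepsilon_e$.

A free arc $(x,y)$ has $\delta(x)\le\delta(y)$. After $F_\theta$ is deleted, therefore, no arc leads from $\{\delta>\theta\}$ to $\{\delta\le\theta\}$. The latter set contains $t$, so $H(\mathcal K\setminus F_\theta)\subseteq\{\delta\le\theta\}$.

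For each of the finitely many values of $F_\theta$, fix an explanation $D_\theta$ that satisfies $\mathcal K\setminus F_\theta$ and in which the ancestors of $\mathbf B$ are $H(\mathcal K\setminus F_\theta)$. The distribution of $D_\theta$ is admissible and does not depend on $\mathbf A$. The claim fails in $D_\theta$ whenever $\theta<\delta(\mathbf A)$, which has probability $\min(1,\delta(\mathbf A))$. □

**Proof of Theorem 5** — In the configuration of P1, $a\to b$ implies $b'\to c$. Indeed R1 gives $b\to c$, and $c\to b'$ would give $b'\to a$ by R1, closing a cycle. In P2 the premises imply the conclusion by acyclicity. By induction, every label is at all times an upper bound on the corresponding probability of error.

By Theorem 4 it remains to show that $d(a\to b)\le\delta(a)$ for the target $b$. We may assume $\delta(a)<\infty$. By Theorem 1(i), $b$ is the only member of $\mathbf Z$ in its component of $G$. Arcs that do not end at $t$ join adjacent vertices, so paths from $a$ stay in this component until they reach $t$. Two facts follow from the definition of a critical pair.

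(a) If $u\in N[b]$ and $(u,v)$ is critical, then $v=b$. So a free arc entering $N[b]$ starts at $b$.

(b) If $u\notin N[b]$ is adjacent to $v\in N[b]$, then $(u,v)$ is critical. So no statement arc enters $N[b]$ from outside.

Take a shortest path from $a$ to $t$, stopping it at $b$ if it gets there. Write it as $a=x_0,\dots,x_r$, with $x_r\in\{b,t\}$.

*Case 1* — All of $x_0,\dots,x_{r-1}$ are adjacent to $b$. By (a), the arcs belong to statements $x_0\to x_1,\dots,x_{r-1}\to b$. Applying P2 to the triangles $x_i,x_{i+1},b$ gives $d(a\to b)\le\delta(a)$.

*Case 2* — Some first $x_j$, with $0<j<r$, lies outside $N[b]$. Put $s=x_{j-1}$, and let $Q$ be the component of $G-N[b]$ containing $x_j$. As in Case 1, $d(a\to b)$ is at most $d(s\to b)$ plus the length of the path up to $s$. By (a) and (b), the path can leave $Q$ only along the arc $(u,t)$ of a statement $e$ asserting $u\to v$, with $u\in Q$ and $(u,v)$ critical. It suffices to show that $d(s\to b)\le\varepsilon_e$.

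Take a chordless path $u,v,\dots,b$, and let $p,q,b$ be its last three vertices. Its vertices up to $p$ lie outside $N[b]$, so $p\in Q$. Applying P1 along it gives $d(p\to q)\le\varepsilon_e$. If $q=s$, one more application finishes the proof.

Otherwise take a shortest path $p=p_1,\dots,p_l=s$ in $G[Q\cup\{s\}]$, and append $p_{l+1}=b$. This path is chordless. The vertex $q$ is not on it and is adjacent to both its ends. Since $G$ is chordal, $q$ is adjacent to every $p_i$. Thus $p_1,q,p_3$ and $p_1,p_2,p_3$ are both chordless, and P1 gives $d(p_2\to p_3)\le d(p\to q)$. Applying P1 along the rest of the path gives $d(s\to b)\le\varepsilon_e$. □

**Proof of Theorem 6** — We first prove (1). Each $Q'$ is a component of $G-L$, so $g(Q')$ is defined. A statement with an endpoint in $Q$ either lies within $L$ or has an endpoint in exactly one $Q'$.

For "$\le$", list $S$, then $L\setminus S$ in an optimal order, then each $Q'$ in a topological order of an optimal orientation. Every vertex has a clique as its set of parents, and the errors are as counted in (1).

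For "$\ge$", take an optimal orientation and a topological order beginning with $S$. The first vertex $q$ of $Q$ is adjacent to every $s\in S$. Indeed, a shortest path from $s$ to $q$ through $Q$ is directed by R1, so it can have no interior vertex.

Start from $L=S$. While some vertex of $Q\setminus L$ is adjacent to all of $L$, add the earliest such vertex $w$. This preserves the property that no edge enters $L$ from outside: all of $L$ are parents of $w$, so any further parent would be an earlier vertex adjacent to all of $L$. The final $L$ meets $Q$, and is therefore a maximal clique of $G$. The orientation restricts to a feasible one for each $Q'$, which proves "$\ge$".

A chordal graph has at most $|\mathbf V|$ maximal cliques, so there are $O(|\mathbf V|^2)$ sets $Q$. Hence S1 makes polynomially many calls to the algorithm of Chen et al. We may assume $k\le|\mathcal K|$.

For S3, let $u\notin\mathbf Z$. A shortest directed path is chordless. By Lemma 1 and R1, therefore, $u$ is an ancestor of $\mathbf B$ if and only if $u\to v$ holds for some critical pair $(u,v)$, as Fang and He (2020) observed. The added statements thus all hold exactly when the claim fails, and an explanation with at most $k$ errors can violate none of them. □

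**Proof of Theorem 8** — The explanations with at most $k$ errors lie in $[M_k]$, which gives both "if" parts.

Suppose they all have the same effect. By Theorem 7 they lie in a single $[G_i]$. Every directed edge of $G_i$ is then common to them, and so belongs to $M_k$. Hence $[M_k]\subseteq[G_i]$, and the effect is identified in $M_k$. If $\mathbf W$ is valid in all of them, they share the effect given by the adjustment formula. By what was just shown, so does every member of $[M_k]$.

For consistent $\mathcal K$, Theorem 3 gives the margin of each orientation of each edge, and hence $M_0,\dots,M_{|\mathcal K|}=\Pi_0$. Apply the graphical criteria to each. □

**Proof of Theorem 9** — (i) By the last paragraph of the proof of Theorem 6, a satisfiable statement "$v$ is not an ancestor of $w$" is equivalent to a conjunction of edges $u_1\to v,\dots,u_r\to v$. In the network for $\mathbf B$, add a node $y$, free arcs $(u_i,y)$, and one statement arc. This arc is $(y,t)$ if some $(u_i,v)$ is critical for $\mathbf B$, and $(y,v)$ otherwise.

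When the statement is left out of $\mathcal K'$, the node $y$ is a dead end. When it is included, the same vertices reach $t$ as if the $r$ edges had been stated separately. This is clear if no $(u_i,v)$ is critical. If $(u_1,v)$ is critical, the separate statements give the arc $(u_1,t)$, and $(v,u_1)$ is free. Every $u_i$ then reaches $t$ in both networks, and apart from $y$ the networks differ only in arcs leaving the $u_i$. So Theorem 2 holds, and the proofs of Theorems 3 and 4 use nothing else about the network.

(ii) Take a graph $\Gamma$ on $\{1,\dots,r\}$. Let $\Pi$ be the undirected chordal graph consisting of a clique $\{a,b,x_1,\dots,x_r\}$ and, for each edge $ij$ of $\Gamma$, a vertex $y_{ij}$ adjacent to $x_i$ and $x_j$. State $x_i\to b$ for each $i$, and "$a$ is an ancestor of $y_{ij}$" for each edge $ij$. By R1 and acyclicity, the latter holds exactly when $a\to x_i$ or $a\to x_j$.

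For $W\subseteq\{1,\dots,r\}$, let $D_W$ be the explanation with the order
$$\{x_i:i\notin W\},\quad b,\quad a,\quad \{x_i:i\in W\},\quad \{y_{ij}\}.$$
The knowledge is consistent, as the order $a,\{x_i\},b,\{y_{ij}\}$ shows.

In any explanation with $b\to a$, put $W=\{i:a\to x_i\}$. There is one error for each $i\in W$ and one for each edge of $\Gamma$ that $W$ does not cover. The number of errors is thus at least the vertex cover number of $\Gamma$, and $D_W$ attains that number when $W$ is a minimum cover. So the margin of $a\to b$ is the vertex cover number, which is NP-hard to compute (Karp 1972).

A sublist entailing $a\to b$ must contain, for some edge $ij$, the statement about $y_{ij}$ together with $x_i\to b$ and $x_j\to b$. Otherwise $D_W$ satisfies it, where $W$ is the set of $i$ for which it omits $x_i\to b$. When $\Gamma$ is a triangle, any two entailing sublists therefore intersect, although the margin is 2. □
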